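# Efficiently learning oracles for smooth integer programs from a few unlabeled instances of small overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Li proved that oracles for smooth integer programs are PAC-learnable. Their sample bound grows at least linearly in the number $n$ of variables, and they left the efficiency of training open. We bound both resources through the *overlap* $\kappa$ of the distribution, which measures how much two independent instances agree on which variables occur in similar constraints.

Suppose that the objectives have degree $d$, that each variable carries weight at most $H/n$, and that $\Delta=\Theta(H/n^{d-1})$ exceeds a constant depending on $\epsilon$. Each coordinate of the oracle is chosen separately from a class of VC-dimension at most $v$ that has an efficient consistency routine. For fixed $\epsilon$, we learn an oracle within $\epsilon H$ of the best one, in time $2^{O(v^2\kappa)}\mathrm{poly}(n)$, from $2^{O(v)}(\kappa+\log n/\log\Delta)$ unlabeled instances. For near-dense programs with bounded $v$ and $\kappa$, this is polynomial time and a *constant* number of instances, whereas without training the same accuracy is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

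Under randomized Gap-ETH, for $\Delta\ge\ln^2n$ and $\kappa$ above a constant, the exponent $v^2\kappa$ is optimal until it reaches $n/\Delta$, the exponent for solving an instance from scratch. The term $\log n/\log\Delta$ is necessary for learners that output an oracle.

## 1 Introduction

Hard optimization problems are often solved many times on related inputs. Learning-augmented algorithms exploit this by consulting an oracle, trained on earlier inputs, that predicts a solution. Their guarantees are useful only if the oracle can be obtained. Labeling the training set means solving the hard instances themselves, and training without labels is a larger optimization problem of the same kind.

We study this difficulty for the programs

$$\max\ p(\boldsymbol x)\quad\text{s.t.}\quad \boldsymbol x\in\{0,1\}^n, \tag{d-IP}$$

where $p$ is a smooth polynomial of degree $d$. They include MAX-CUT and MAX-$k$-SAT.

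**Prior Works.** Arora, Karger, and Karpinski [AKK99] approximate (d-IP) within $\epsilon n^d$ in polynomial time. For polynomially sparser instances, approximation schemes take subexponential time [FLP16; MR17]. Predictions give faster algorithms [BEX24] and better approximations [Coh+24; GMM25], but these works take the oracle as given.

He and Li [HL26] ask how to acquire it. If each coordinate of the oracle class has VC-dimension $v$, they show that empirical risk minimization (ERM) on $\tilde O(nv/\epsilon^2)$ unlabeled instances reaches normalized error $\epsilon$. They leave its computational efficiency open.

An answer has to depend on the distribution, because learning the best constant oracle for a point mass means solving one arbitrary instance. What can make training easy is *variety*: different instances should constrain the same oracle in unrelated ways.

### 1.1 Our Contributions

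We measure the lack of variety by the overlap $\kappa$ (definition 2.2). For MAX-CUT on graphs of maximum degree $D$, it is bounded whenever every pair of vertices has $O(D^2/n)$ common neighbors *in expectation*. No individual graph needs to be dense, expanding, or easy.

Let $H/n$ bound the weight of every variable, and let $\Delta=\Theta(H/n^{d-1})$. Errors are additive, of size $\epsilon H$. For MAX-CUT and MAX-$k$-SAT this is a relative error when the maximum degree is within a constant factor of the average. The summary below treats $\epsilon$ as fixed.

1. **Efficient learning** (theorems 2.7 and 3.1). For a product class with an efficient consistency routine, and $\Delta$ above a constant, a near-optimal oracle is learned in time $2^{O(v^2\kappa)}\mathrm{poly}(n)$ from
$$2^{O(v)}\Big(\kappa+\frac{\log n}{\log\Delta}\Big)$$
unlabeled instances. In the near-dense regime $\Delta\ge\sqrt n$, this bound does not depend on $n$.

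2. **Weak oracles can be found** (corollary 3.3). Suppose the class contains an oracle whose bits are correct with a known constant advantage and have pairwise independent errors. The same bounds then yield near-optimal *solutions*, even though that oracle's own predictions may have poor objective value.

3. **Lower bounds** (theorems 3.4–3.6). Without training, the task is NP-hard under randomized reductions, already for $v=1$ and bounded $\kappa$. Under randomized Gap-ETH and mild conditions on the parameters, the best time for any solver, trained or not, is $2^{\Theta(\min\{v^2\kappa,\,n/\Delta\})}$. A learner that outputs an oracle needs $\Omega(\log n/\log\Delta)$ instances.

The algorithm rests on two facts.

- *Estimation from few instances.* Objectives of every degree are Lipschitz in a seminorm given by a positive semidefinite matrix. The mean of this matrix can be estimated from a number of samples controlled by its Frobenius norm. The usual logarithm of the dimension or trace is avoided (lemma 2.5).
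- *Reconstruction from seeds.* In the averaged seminorm, an oracle is nearly determined by its hypotheses at $O(v\kappa)$ random variables. We guess these, following the exhaustive sampling of [AKK99] and its large-alphabet versions [AIM14; Yar14]. Coordinate ascent recovers the rest (lemma 2.6).

**Organization.** Section 2 builds a short list of candidate oracles. Section 3 derives the learning guarantees and states the lower bounds. Section 4 gives applications, and section 5 concludes. The appendix contains related work and the deferred proofs.

## 2 Approach

### 2.1 Preliminaries

An instance $\pi$ consists of arbitrary features and a multilinear objective

$$p_\pi(\boldsymbol x)=\sum_{|S|\le d}c_S\prod_{j\in S}x_j.$$

The degree $d\ge2$ and the smoothness parameter $\beta$ are fixed. Instances are drawn from an unknown distribution $\mathcal D$, and each satisfies, for a known $H$,

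$$|c_S|\le\beta n^{d-|S|}\ \text{ for all }S,\qquad \sum_{S\ni j}|c_S|\le \frac Hn\ \text{ for all }j. \tag{1}$$

The *effective degree* is $\Delta=H/(\beta n^{d-1})$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Instances have polynomial bit length.

An oracle is a tuple $f=(f_1,\dots,f_n)\in\mathcal F=\prod_j\mathcal F_j$. Here $\mathcal F_j$ is a class of Boolean functions of the instance, with VC-dimension at most $v$, where $v\ge1$. A class that is not a product can be replaced by the product of its coordinate classes, in which case our output lies in this larger class.

We assume that hypotheses can be evaluated in polynomial time. We also assume a polynomial-time *consistency routine* for each $\mathcal F_j$: given instances with proposed bits, it returns a hypothesis that fits them or reports that none exists. Lookup tables and halfspaces are examples.

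For $|I|\le d-1$, put $c_{I,j}=c_{I\cup\{j\}}$ if $j\notin I$, and $c_{I,j}=0$ otherwise.

**Definition 2.1 (Instance seminorm).** Let $\nu_I=H/n^{|I|}+\sum_j|c_{I,j}|$, and define

$$Q_{jk}(\pi)=\frac1H\sum_I\frac{c_{I,j}\,c_{I,k}}{\nu_I},\qquad G_{jk}(\pi)=\frac1H\sum_I\frac{|c_{I,j}|\,|c_{I,k}|}{\nu_I}.$$

The matrix $Q(\pi)$ is positive semidefinite. We write

$$\|\boldsymbol z\|_\pi^2=\boldsymbol z^\top Q(\pi)\boldsymbol z,\qquad \|f-g\|_{\mathcal D}^2=\mathbb E_{\pi\sim\mathcal D}\|f(\pi)-g(\pi)\|_\pi^2 .$$

The entry $G_{jk}$ records how often $j$ and $k$ complete the same partial monomial.

**Definition 2.2 (Overlap).** For independent $\pi,\pi'\sim\mathcal D$, let

$$\kappa(\mathcal D)=1+n^2\sum_{j\ne k}\mathbb E\big[G_{jk}(\pi)G_{jk}(\pi')\big]=1+n^2\sum_{j\neq k}\big(\mathbb E\,G_{jk}\big)^2 .$$

The learner is given a number $\kappa\ge\kappa(\mathcal D)$.

**Lemma 2.3.** *Every instance satisfies the following.*

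(a) $|Q_{jk}|\le G_{jk}\le 1/(n\Delta)$ *and* $\sum_kG_{jk}\le1/n$. *Hence* $\|Q\|\le1/n$ *and* $\kappa(\mathcal D)\le1+n/\Delta$.

(b) $|p_\pi(\boldsymbol x)-p_\pi(\boldsymbol y)|\le2H\|\boldsymbol x-\boldsymbol y\|_\pi$ *for all* $\boldsymbol x,\boldsymbol y\in[0,1]^n$.

*Proof.* By (1), $\sum_I|c_{I,j}|\le H/n$ and $|c_{I,k}|/\nu_I\le\beta n^{d-1}/H=1/\Delta$. Also $\sum_k|c_{I,k}|/\nu_I\le1$. These three bounds give (a).

For (b), put $\boldsymbol z=\boldsymbol x-\boldsymbol y$. The derivative of $p_\pi$ in direction $\boldsymbol z$ at $\boldsymbol w\in[0,1]^n$ is $\sum_I\big(\prod_{i\in I}w_i\big)\sum_jc_{I,j}z_j$. Integrating along the segment and applying Cauchy–Schwarz gives

$$|p_\pi(\boldsymbol x)-p_\pi(\boldsymbol y)|\le\sum_I\Big|\sum_jc_{I,j}z_j\Big|\le\Big(H\sum_I\nu_I\Big)^{1/2}\|\boldsymbol z\|_\pi .$$

Finally, $\sum_I\nu_I\le H\sum_l\binom nl n^{-l}+H\le(e+1)H\le4H$. □

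**Example 1.** Suppose the variables fall into unknown groups, each of size at least $n/\ell\ge2$. Suppose the law of the absolute values $(|c_S|)_S$ is invariant under permutations within groups. Then $\mathbb EG_{jk}$ is the same for all $k\neq j$ in a group. The row-sum bound gives $\mathbb EG_{jk}\le2\ell/n^2$, and so $\kappa(\mathcal D)\le1+2\ell$. Subject to (1), the signs, the features, and the constraint structure up to relabeling are arbitrary.

For the rest of this section, fix $\epsilon\in(0,1/2]$, put $\gamma=(\epsilon/25)^2$, and assume $\Delta\ge1/\gamma$. Fix also a target $f\in\mathcal F$, which the learner does not know.

### 2.2 Discretizing the Hypotheses

Draw $s=O\big((v/\gamma)\log(1/\gamma)\big)$ instances. For each $j$, let $\mathcal N_j\subseteq\mathcal F_j$ contain one hypothesis for each bit pattern that $\mathcal F_j$ realizes on them. By Sauer's lemma,

$$|\mathcal N_j|\le K:=(es/v)^v=(2/\epsilon)^{O(v)}.$$

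Extending patterns one instance at a time finds $\mathcal N_j$ with at most $2sK$ consistency calls. Put $\mathcal N=\prod_j\mathcal N_j$, and let $f'\in\mathcal N$ have the same patterns as $f$.

**Lemma 2.4.** *With probability at least $0.99$, $\|f-f'\|_{\mathcal D}^2\le100\gamma$.*

*Proof.* The PAC bound for consistent hypotheses [BEHW89] states that $O\big((v\log(1/a)+\log(1/\delta))/a\big)$ samples give error at most $a$, except with probability $\delta$. Take $a=\delta=\gamma/2$. Then for each $j$, the expectation of $\Pr_\pi[f_j(\pi)\ne f'_j(\pi)]$ over the sample is at most $\gamma$. Since $\|Q\|\le1/n$, the quantity $\|f-f'\|^2_{\mathcal D}$ is at most the average of these $n$ probabilities. Apply Markov's inequality. □

### 2.3 Estimation from Few Instances

Index a matrix by the pairs $(j,h)$ with $h\in\mathcal N_j$:

$$\Sigma(\pi)_{(j,h),(k,h')}=Q_{jk}(\pi)\,h(\pi)\,h'(\pi).$$

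Let $\bar\Sigma=\mathbb E\,\Sigma(\pi)$, and let $\hat\Sigma$ be the average over $m$ fresh instances. For $g\in\mathcal N$, let $\boldsymbol u_g$ be the indicator vector of $\{(j,g_j):j\in[n]\}$. Then $\|\boldsymbol u_g\|_2^2=n$ and

$$\|g-g'\|_{\mathcal D}^2=(\boldsymbol u_g-\boldsymbol u_{g'})^\top\bar\Sigma\,(\boldsymbol u_g-\boldsymbol u_{g'}). \tag{2}$$

The next lemma, proved in section B, is the reason that few instances suffice.

**Lemma 2.5.** *Let $X_1,\dots,X_m$ be i.i.d. symmetric $N\times N$ matrices with $0\preceq X_t\preceq I$. Suppose $\mathbb EX_1=A+B$, where $A$ and $B$ are symmetric, $\|A\|\le\lambda\in(0,1/2]$, and $\|B\|_F^2\le F$ with $F\ge1$. There is an absolute constant $C$ such that, for $\alpha\in(0,1/2]$ and*

$$m\ge C\alpha^{-4}\Big(F+\frac{\ln(2N)}{\ln(1/\lambda)}\Big),$$

*we have $\|\frac1m\sum_tX_t-\mathbb EX_1\|\le\alpha$ with probability at least $0.98$.*

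We apply it to $X=(n/K)\Sigma(\pi)$. Write $\Sigma(\pi)=T^\top Q(\pi)T$, where row $j$ of $T$ has entry $h(\pi)$ in column $(j,h)$ and zeros elsewhere. Since $\|T\|^2\le K$, we have $0\preceq X\preceq I$.

Let $A$ consist of the diagonal blocks of $\mathbb EX$, and let $B$ consist of the other blocks. Lemma 2.3(a) gives $\|A\|\le1/\Delta$ and $\|B\|_F^2\le\kappa$. Take $\alpha=\gamma/K$ and note that $N\le nK$. With $m=(2/\epsilon)^{O(v)}(\kappa+\log n/\log\Delta)$ instances, we obtain

$$\|\hat\Sigma-\bar\Sigma\|\le\gamma/n \tag{3}$$

with probability at least $0.98$.

The matrix $\hat\Sigma$ can have a few very large entries, which makes it unsuitable for sampling variables. We replace it by a flatter matrix. For a symmetric matrix $R$, let $\rho_{jk}=\max_{h,h'}|R_{(j,h),(k,h')}|$. We seek $R$ with

$$\|R-\hat\Sigma\|\le\frac{2\gamma}n,\qquad \rho_{jj}\le\frac{2\gamma}n\ \text{ for all }j,\qquad\sum_{j\ne k}\rho_{jk}^2\le\frac{2\kappa}{n^2}. \tag{4}$$

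These constraints are convex. Under (3), they hold on a ball around $\bar\Sigma$ of radius $1/\mathrm{poly}(nK/\gamma)$. The ellipsoid method therefore finds $R$ in time polynomial in $nK/\gamma$.

### 2.4 Reconstruction from Seeds

Draw $r=\lceil16\kappa\ln(2K)/\gamma^2\rceil$ independent uniform *seeds* $k_1,\dots,k_r\in[n]$. A *guess* chooses $h_i\in\mathcal N_{k_i}$ for each $i$. It defines a vector $\boldsymbol y$ and a potential $J$ on $\mathcal N$:

$$y_{(j,h)}=\frac nr\sum_{i:\,k_i\ne j}R_{(j,h),(k_i,h_i)},\qquad J(g)=2\boldsymbol y^\top\boldsymbol u_g-\boldsymbol u_g^\top\hat\Sigma\,\boldsymbol u_g .$$

Call $g\in\mathcal N$ *stable* if no change of a single coordinate increases $J$ by more than $\gamma/n$.

**Lemma 2.6.** *Assume (3) and (4), and consider the guess $h_i=f'_{k_i}$. With probability at least $0.99$ over the seeds, every stable $g$ satisfies $\|f'-g\|^2_{\mathcal D}\le211\gamma$.*

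*Proof.* Let $R^\circ$ be $R$ with its diagonal blocks set to zero, so that $\mathbb E\boldsymbol y=R^\circ\boldsymbol u_{f'}$.

Fix $j$. Each $y_{(j,h)}$ is an average of $r$ independent terms. The $i$th term has absolute value at most $n\rho_{jk_i}\mathbb 1[k_i\neq j]$ for every $h$, and this bound has second moment $n\sum_{k\ne j}\rho_{jk}^2$. Symmetrization and the maximal inequality for $2K$ Rademacher sums give

$$\mathbb E\max_h\big|y_{(j,h)}-\mathbb Ey_{(j,h)}\big|\le2\sqrt{\frac{2\ln(2K)}r\cdot n\sum_{k\ne j}\rho_{jk}^2}.$$

By Cauchy–Schwarz and (4), the sum of the right side over $j$ is at most $4\sqrt{\kappa\ln(2K)/r}\le\gamma$. Hence, with probability at least $0.99$, we have $|\boldsymbol u_g^\top(\boldsymbol y-R^\circ\boldsymbol u_{f'})|\le100\gamma$ for all $g\in\mathcal N$.

Restoring the diagonal blocks costs at most $2\gamma$, and so does replacing $R$ by $\hat\Sigma$. Therefore

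$$\big|\boldsymbol u_g^\top(\boldsymbol y-\hat\Sigma\,\boldsymbol u_{f'})\big|\le104\gamma\qquad\text{for all }g\in\mathcal N. \tag{5}$$

Let $g$ be stable. Write $\boldsymbol z=\boldsymbol u_{f'}-\boldsymbol u_g=\sum_j\boldsymbol z_j$, where $\boldsymbol z_j$ is supported on block $j$. Stability under replacing $g_j$ by $f'_j$ gives

$$2(\boldsymbol y-\hat\Sigma\boldsymbol u_g)^\top\boldsymbol z_j\le\frac\gamma n+\boldsymbol z_j^\top\hat\Sigma\boldsymbol z_j\le\frac\gamma n+\frac1{n\Delta}\le\frac{2\gamma}n .$$

Summing over $j$ yields $(\boldsymbol y-\hat\Sigma\boldsymbol u_g)^\top\boldsymbol z\le\gamma$. Applying (5) to both $f'$ and $g$, we get

$$\boldsymbol z^\top\hat\Sigma\boldsymbol z=(\hat\Sigma\boldsymbol u_{f'}-\boldsymbol y)^\top\boldsymbol z+(\boldsymbol y-\hat\Sigma\boldsymbol u_g)^\top\boldsymbol z\le209\gamma .$$

Since $\|\boldsymbol z\|_2^2\le2n$, the claim follows from (2) and (3). □

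### 2.5 Algorithmic Framework

> **Algorithm 1: Listing oracles**
>
> 1. Draw $s$ instances and build $\mathcal N_1,\dots,\mathcal N_n$.
> 2. Draw $m$ instances, compute $\hat\Sigma$, and find $R$ satisfying (4). If none is found, return an arbitrary oracle.
> 3. Draw the seeds $k_1,\dots,k_r$.
> 4. For each guess, run coordinate ascent on $J$ until the oracle is stable.
> 5. Return the list $\mathcal L$ of the resulting oracles.

**Theorem 2.7.** *Assume (1), and let $\epsilon\in(0,1/2]$ and $\Delta\ge(25/\epsilon)^2$. Algorithm 1 uses*

$$(2/\epsilon)^{O(v)}\Big(\kappa+\frac{\log n}{\log\Delta}\Big)$$

*unlabeled instances. It runs in time $\Lambda\cdot\mathrm{poly}(n)$ and returns at most $\Lambda$ oracles, where*

$$\Lambda=\exp\big(O(v^2\kappa\,\epsilon^{-4}\log^2(2/\epsilon))\big).$$

*For each fixed $f\in\mathcal F$, with probability at least $0.95$ some $g\in\mathcal L$ satisfies $\|f-g\|_{\mathcal D}\le\epsilon$.*

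*Proof.* The events of lemma 2.4, inequality (3), and lemma 2.6 hold together with probability at least $0.96$. The correct guess then gives $\|f-g\|_{\mathcal D}\le(10+\sqrt{211})\sqrt\gamma\le\epsilon$.

There are at most $K^r$ guesses. For every guess, (4) bounds the entries of $\boldsymbol y$ by $\sqrt{2\kappa}$, so $|J|\le2n\sqrt{2\kappa}+1$. Each ascent therefore stops within $O(n^2\sqrt\kappa/\gamma)$ steps. □

## 3 Learnability of Oracles

### 3.1 Learning Guarantees

The list does not depend on how predictions will be used, so it can serve any learning-augmented algorithm whose guarantee is stable in the instance seminorm.

Let $\mathcal A(\pi,\hat{\boldsymbol x})\in\{0,1\}^n$ be a polynomial-time algorithm, possibly randomized. For $L\ge1$, an *$L$-Lipschitz guarantee* for $\mathcal A$ is a function $\Phi$ with

$$\Phi_\pi(\hat{\boldsymbol x})\le\mathbb E\,p_\pi(\mathcal A(\pi,\hat{\boldsymbol x})),\qquad|\Phi_\pi(\hat{\boldsymbol x})-\Phi_\pi(\hat{\boldsymbol x}')|\le LH\|\hat{\boldsymbol x}-\hat{\boldsymbol x}'\|_\pi .$$

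The learner does not need to compute $\Phi$.

**Theorem 3.1.** *Assume (1). Let $\Phi$ be an $L$-Lipschitz guarantee for $\mathcal A$, and let $\epsilon\in(0,1/2]$ and $\Delta\ge(100L/\epsilon)^2$. Within the time and sample bounds of theorem 2.7 at accuracy $\epsilon/(4L)$, one can find $\hat f\in\mathcal F$ such that, with probability at least $0.9$,*

$$\mathbb E\,p_\pi\big(\mathcal A(\pi,\hat f(\pi))\big)\ge\sup_{f\in\mathcal F}\mathbb E\,\Phi_\pi(f(\pi))-\epsilon H .$$

*Proof.* Fix $f$ within $\epsilon H/4$ of the supremum. By theorem 2.7 and Jensen's inequality, with probability at least $0.95$ some $g\in\mathcal L$ satisfies $\mathbb E\Phi_\pi(g(\pi))\ge\mathbb E\Phi_\pi(f(\pi))-\epsilon H/4$.

Run $\mathcal A$ with every listed oracle on $O(\epsilon^{-2}\log(2|\mathcal L|))$ fresh instances, and keep the oracle with the best average. The values $p_\pi(\boldsymbol x)-p_\pi(\boldsymbol 0)$ lie in $[-H,H]$. By Hoeffding's inequality, all their averages are accurate within $\epsilon H/4$ with probability at least $0.95$. The selection then loses at most $\epsilon H/2$. The additional instances are absorbed in the sample bound. □

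Write $\mathcal P^*=\mathbb E\max_{\boldsymbol x}p_\pi(\boldsymbol x)$. Let $\varepsilon_{\mathcal F}$ be the infimum, over $f\in\mathcal F$, of the expected Hamming distance from $f(\pi)$ to the nearest optimal solution.

**Corollary 3.2.** *Under the conditions of theorem 3.1 with $L=2$, one can learn $\hat f$ such that, with probability at least $0.9$,*

$$\mathbb E\,p_\pi(\hat f(\pi))\ge\sup_{f\in\mathcal F}\mathbb E\,p_\pi(f(\pi))-\epsilon H\ge\mathcal P^*-\min\Big\{\frac Hn,\ d\beta n^{d-1}\Big\}\,\varepsilon_{\mathcal F}-\epsilon H .$$

*Proof.* Let $\mathcal A$ return the prediction, and take $\Phi_\pi=p_\pi$. Lemma 2.3(b) gives $L=2$. By (1), flipping one variable changes $p_\pi$ by at most the displayed minimum. □

Since $\varepsilon_{\mathcal F}\le n$, we have $n^{d-1}\varepsilon_{\mathcal F}\le n^{d-1/2}\sqrt{\varepsilon_{\mathcal F}}$. Under our assumptions, corollary 3.2 thus attains the end-to-end bound of [HL26, Theorem 3.3] with additive error $\epsilon H$. We do not claim to minimize the exact cost of their linear-programming algorithm, whose output need not be a Lipschitz function of the prediction.

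**Corollary 3.3.** *Assume (1). Let $\eta\in(0,1/2]$ be known, and let $\Delta\ge(100/(\eta\epsilon))^2$. Suppose some unknown $f\in\mathcal F$ has the following property. Conditionally on the objective $p$, the bits $f_j(\pi)$ are pairwise independent, and each agrees with a fixed optimal solution $\boldsymbol x^*(p)$ with probability $1/2+\eta$.*

*Then, within the bounds of theorem 3.1 for $L=1/\eta$, one can learn with probability at least $0.9$ a polynomial-time solver of expected value at least $\mathcal P^*-2\epsilon H$.*

*Proof.* Given a prediction $\hat{\boldsymbol x}$, put $\tilde x_j=\frac12+(\hat x_j-\frac12)/(2\eta)$. Find $\boldsymbol y\in[0,1]^n$ minimizing $\|\boldsymbol y-\tilde{\boldsymbol x}\|_\pi$, which is a convex quadratic program. Round $\boldsymbol y$ one coordinate at a time without decreasing the multilinear objective.

Projection onto a convex set gives $\|\boldsymbol y-\boldsymbol x^*\|_\pi\le\|\tilde{\boldsymbol x}-\boldsymbol x^*\|_\pi$. Hence

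$$\Phi_\pi(\hat{\boldsymbol x})=p_\pi(\boldsymbol x^*)-2H\|\tilde{\boldsymbol x}-\boldsymbol x^*\|_\pi$$

is a $(1/\eta)$-Lipschitz guarantee.

For $\hat{\boldsymbol x}=f(\pi)$, conditionally on $p$, the coordinates of $\tilde{\boldsymbol x}-\boldsymbol x^*$ are centered and uncorrelated, with variance at most $1/(16\eta^2)$. Since $\operatorname{tr}Q\le1/\Delta$, we obtain $\mathbb E\Phi_\pi(f(\pi))\ge\mathcal P^*-H/(2\eta\sqrt\Delta)\ge\mathcal P^*-\epsilon H$. Apply theorem 3.1. □

### 3.2 Lower Bounds

Call $\mathcal D$ *realizable* if some $f\in\mathcal F$ predicts an optimal solution on every instance. The first result shows that the training instances are essential.

**Theorem 3.4.** *There are constants $\epsilon_0,\kappa_0>0$ with the following property. Fix $\zeta\in(0,1)$, let $\Delta=n^{1-\zeta}$, and let $\mathcal F$ be the class of constant oracles. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm that sees only the instance to be solved has expected value at least $\mathcal P^*-\epsilon_0H$ on every realizable $\mathcal D$ satisfying (1) and $\kappa(\mathcal D)\le\kappa_0$.*

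By corollary 3.2, a constant number of further unlabeled instances makes this accuracy achievable in polynomial time.

For the time bound we allow any *learning solver*. It draws instances and outputs an arbitrary procedure, which need not use an oracle. It is *$\epsilon$-accurate* if, with probability at least $2/3$, the procedure has expected value at least $\mathcal P^*-\epsilon H$. Its time includes training and one run of the procedure.

**Theorem 3.5.** *Assume randomized Gap-ETH. There are constants $\epsilon_0,\kappa_0,c>0$ with the following property. Let $v\le n$, $\kappa\ge\kappa_0$, and $\Delta\in[\ln^2n,\,n]$ be polynomial-time computable functions of $n$. Suppose that*

$$\mu(n)=\min\{v^2\kappa,\ n/\Delta\}$$

*satisfies $\mu(n)=\omega(\log n)$ and $\mu(n+1)\le2\mu(n)$. Then no learning solver with time $2^{c\mu(n)}$ is $\epsilon_0$-accurate on every realizable $\mathcal D$ satisfying (1) and $\kappa(\mathcal D)\le\kappa$. This holds even when each $\mathcal F_j$ is the class of lookup tables on one $v$-valued feature.*

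The exponent is tight. Corollary 3.2 gives time $2^{O(v^2\kappa)}\mathrm{poly}(n)$. Alternatively, apply that corollary to the point mass on the test instance, with the constant oracles. By lemma 2.3(a), this takes time $2^{O(n/\Delta)}\mathrm{poly}(n)$, and a constant number of repetitions reduces the failure probability as needed. In this range of parameters, unlabeled training therefore improves the order of the worst-case exponent exactly when $v^2\kappa=o(n/\Delta)$.

The last bound is unconditional.

**Theorem 3.6.** *Let $d=\beta=2$, $n=2^a\ge64$, and $\Delta=\frac32(2^b-1)$ with $1\le b\le a$. Let $\mathcal F$ be the class of constant oracles. There is a family of realizable distributions satisfying (1), with overlap $O(1)$, on which any learner needs more than $a/(2b)=\Omega(\log n/\log\Delta)$ instances to output, with probability $2/3$, an oracle in $\mathcal F$ of expected value above $\mathcal P^*-H/24$.*

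Section C proves these three theorems.

## 4 Applications

**MAX-CUT.** For graphs of maximum degree $D$, take $\beta=2$ and $H=3nD$, so that $\Delta=3D/2$. Using $\nu_I\ge H/n^{|I|}$ gives

$$G_{jk}\le\frac1{9n^2}+\frac{4\,\mathrm{codeg}(j,k)}{9nD^2},$$

where $\mathrm{codeg}$ counts common neighbors. Suppose the average degree is $\Omega(D)$, and every pair of distinct vertices has expected codegree $O(D^2/n)$. Then $\kappa(\mathcal D)=O(1)$ and $\mathcal P^*=\Omega(H)$.

For fixed $v$ and $\epsilon$, and $D$ above a constant, we learn in polynomial time an oracle within $\epsilon\mathcal P^*$ of the best one. This takes $O(\log n/\log D)$ graphs, which is $O(1)$ whenever $D=n^{\Omega(1)}$.

**MAX-$k$-SAT.** Suppose the clauses are distinct, each variable occurs in at most $D$ of them, and the average number of occurrences is $\Omega(D)$. Take $\beta=4^k$ and $H=2^{k-1}nD$, so that $\Delta=\Theta(D/n^{k-2})$. For bounded $v$ and $\kappa$, the same conclusion holds once the number of clauses exceeds a large constant times $n^{k-1}$. With $n^{k-1+\Omega(1)}$ clauses, a constant number of formulas suffices. This range contains the near-dense range $n^{k-1/2+\xi}$ of [HL26].

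## 5 Concluding Remarks

For near-regular smooth programs with $\Delta$ above a constant, two parameters control the exponential cost of unsupervised training: the VC-dimension of one coordinate and the overlap of two independent instances. When both are bounded and the instances are near-dense, a constant number of unsolved examples overcomes an NP-hardness barrier.

Two questions remain. Our sample bound is exponential in $v$, so it improves on [HL26] only for small $v$, and we do not know whether $\mathrm{poly}(v,\kappa)$ instances suffice in the near-dense regime. Also, for $d\ge3$ the method does not reach instances of weight below $n^{d-1}$.

# Appendix

## A Related Work

**Data-driven algorithm design.** The statistical framework is due to Gupta and Roughgarden [GR17], and the coordinate-wise oracle model is from [HL26]. Sharma [Sha26] studies the computational cost of ERM for configuring algorithm parameters. Daniely, Linial, and Shalev-Shwartz [DLS13] show that additional data can reduce training time, under an average-case assumption. The solver in corollary 3.3 uses the debiasing idea of [Coh+24; GMM25], where the noisy advice is supplied as input. Our contribution there is to locate that advice in $\mathcal F$ without labels.

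**Dense constraint satisfaction.** Dense CSPs over an alphabet of size $K$ can be approximated in time $K^{O(\log K)}\mathrm{poly}(n)$, and birthday repetition gives nearly matching hardness [AIM14; Yar14; MR17]. The $v^2$ in our upper and lower bounds comes from the same two mechanisms. Algorithms for low threshold rank [BRS11] exploit spectral structure of a single quadratic instance. Here neither the individual instances nor the empirical objective need be dense, and a single instance can have polynomially large threshold rank.

**Sampling.** Standard matrix concentration pays the logarithm of the dimension [Tro12] or of a trace-based intrinsic dimension [Min17]. Both can be of order $\log n$ in our setting. The proof of lemma 2.5 uses products of distinct samples, a familiar device for unbiased moment estimation (see, for example, [KV17]). Briët, Dvir, and Gopi [BDG17] relate uniform convergence for distributions of low-influence polynomials to locally decodable codes. Theorem 3.6 adapts the classical Cayley-graph obstruction [AR94], which they also discuss.

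## B Proof of Lemma 2.5

A hat denotes a sample mean, and a bar denotes an expectation.

**Step 1: A bound with no dimension factor.** Let $Y_1,\dots,Y_m$ be i.i.d. with $0\preceq Y_t\preceq I$ and $\|\bar Y\|_F^2\le F'$. Put

$$U=\frac1{m(m-1)}\sum_{s\ne t}Y_sY_t .$$

Then $\mathbb EU=\bar Y^2$. Since $\hat Y^2=(1-\frac1m)U+m^{-2}\sum_tY_t^2$, we have $\|\hat Y^2-U\|\le2/m$. Since $0\preceq\mathbb EY_1^2\preceq\bar Y$,

$$\mathbb E\|Y_1Y_2\|_F^2=\operatorname{tr}\big((\mathbb EY_1^2)^2\big)\le\operatorname{tr}\bar Y^2\le F'.$$

Terms of $U$ with disjoint indices are independent, and each term shares an index with at most a $4/m$ fraction of the terms. Hence $\mathbb E\|U-\bar Y^2\|_F^2\le4F'/m$.

Positive semidefinite matrices $S,T$ satisfy $\|S-T\|^2\le\|S^2-T^2\|$. Indeed, if $\boldsymbol x$ is a unit eigenvector of $S-T$ with eigenvalue $\xi$, then

$$|\boldsymbol x^\top(S^2-T^2)\boldsymbol x|=|\xi|\,\boldsymbol x^\top(S+T)\boldsymbol x\ge\xi^2 .$$

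By Markov's inequality, with probability at least $0.99$,

$$\|\hat Y-\bar Y\|^2\le\frac2m+20\sqrt{F'/m}. \tag{6}$$

**Step 2: Splitting the spectrum.** Put $\theta=\alpha^2/16$.

Suppose first that $\sqrt\lambda>\theta/(2e)$. Then $\ln(1/\lambda)=O(\alpha^{-2})$, so $m$ is at least a large constant times $\alpha^{-2}\ln(2N)$. The matrix Hoeffding inequality [Tro12] bounds the failure probability by $2Ne^{-m\alpha^2/8}$, which proves the lemma in this case.

Now assume $\sqrt\lambda\le\theta/(2e)$. Let $P$ project onto the eigenvectors of $\bar X$ with eigenvalue above $2\lambda$, and put $P'=I-P$. By Weyl's inequality, each such eigenvalue is at most twice the corresponding eigenvalue of $B$. Thus $\|P\bar XP\|_F^2\le4F$. For large $C$, applying (6) to $Y_t=PX_tP$ gives

$$\|P(\hat X-\bar X)P\|\le\alpha/4$$

with probability at least $0.99$.

The matrix Chernoff inequality [Tro12] states that independent matrices $0\preceq Z_t\preceq I$ with $\|\sum_t\mathbb EZ_t\|\le w$ satisfy $\Pr[\|\sum_tZ_t\|\ge x]\le N(ew/x)^x$ for $x\ge w$. Take $Z_t=P'X_tP'$, $w=2\lambda m$, and $x=\theta m$. For large $C$,

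$$\Pr\big[\|P'\hat XP'\|\ge\theta\big]\le N(2e\lambda/\theta)^{\theta m}\le N\lambda^{\theta m/2}\le0.01 .$$

Outside this event, $\|P'(\hat X-\bar X)P'\|\le\theta$, because both matrices are positive semidefinite with norm at most $\theta$. For the mixed blocks, $P\bar XP'=0$, and

$$\|P\hat XP'\|\le\|P\hat X^{1/2}\|\,\|\hat X^{1/2}P'\|\le\sqrt\theta=\alpha/4 .$$

Adding the four blocks gives $\|\hat X-\bar X\|\le\alpha$. □

## C Proofs of the Lower Bounds

Randomized Gap-ETH [Din16; MR17] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some $\delta,\delta'>0$, no randomized algorithm with time $2^{\delta N}$ distinguishes satisfiable formulas from those in which every assignment violates a $\delta'$ fraction of the clauses.

The PCP theorem [Aro+98] and the linear-size L-reductions of [PY91] give the following standard fact.

**Fact C.1.** *There are constants $D\ge2$ and $\epsilon_1>0$ such that finding a cut within $\epsilon_1M$ of the maximum, in an $M$-vertex graph of maximum degree $D$, is NP-hard. Under randomized Gap-ETH, no randomized algorithm does so in time $2^{\delta_1M}$, for some $\delta_1>0$.*

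We take $\epsilon_0=\epsilon_1/(24D)$.

### C.1 The Common Construction

Let $\Gamma$ be such a graph. Suppose $\ln^2n\le\Delta\le n$ and $M\le n/\Delta$. Put

$$H=\beta n^{d-1}\Delta,\qquad B=\Big\lceil\frac n{2M}\Big\rceil,\qquad\omega=\frac H{3DBn}.$$

A *role map* $\phi:[n]\to[M]$ defines an objective. If some role has fewer than $B$ variables, the objective is zero. Otherwise, let $X_u$ consist of the first $B$ variables with role $u$, and set

$$p_\phi(\boldsymbol x)=\omega\sum_{\{u,u'\}\in E(\Gamma)}\ \sum_{j\in X_u,\ k\in X_{u'}}(x_j+x_k-2x_jx_k).$$

Write $u\sim u'$ if $u$ and $u'$ have a common neighbor in $\Gamma$. Each $u$ is related to at most $D^2$ roles. The construction has four properties.

1. *Condition (1) holds.* Each variable has weight at most $3\omega DB=H/n$. Linear coefficients are at most $H/n\le\beta n^{d-1}$. Quadratic coefficients have absolute value at most $2\omega\le HM/n^2\le\beta n^{d-2}$.

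2. *The entries of $G$ are controlled by the roles.* Using $\nu_I\ge H/n^{|I|}$ and the bounds in property 1, for $j\ne k$ we have
$$G_{jk}\le\frac{1+M\cdot\mathbb 1[\phi(j)\sim\phi(k)]}{n^2}. \tag{7}$$

3. *Solutions transfer.* Suppose every role has at least $B$ variables. Then $p_\phi(\boldsymbol x)$ equals $\omega B^2$ times the multilinear cut polynomial of $\Gamma$, evaluated at the block averages of $\boldsymbol x$. Hence a maximum cut $\boldsymbol y^*$ gives the optimal solution $x_j=y^*_{\phi(j)}$. Conversely, $\omega B^2\ge H/(6DM)$. So rounding the block averages of a solution within $2\epsilon_0H$ of optimal gives a cut within $12D\epsilon_0M=\epsilon_1M/2$ of the maximum.

4. *Uniform roles fill every block.* If the roles are independent and uniform, a Chernoff bound shows that some role has fewer than $B$ variables with probability at most $Me^{-n/(8M)}=o(1)$.

### C.2 Proof of Theorem 3.4

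Given a graph $\Gamma_0$ as in fact C.1, let $\Gamma$ consist of two disjoint copies of it. Then $\Gamma$ has a maximum cut $\boldsymbol y^*$ with exactly $M/2$ vertices on each side. Take $n=\lceil M^{1/\zeta}\rceil$, so that $M\le n/\Delta$.

For $\boldsymbol\sigma\in\{0,1\}^n$, define $\mathcal D_{\boldsymbol\sigma}$ by choosing each $\phi(j)$ independently and uniformly among the roles $u$ with $y^*_u=\sigma_j$. The constant oracle $\boldsymbol\sigma$ is optimal on every instance. For $j\neq k$ we have $\Pr[\phi(j)\sim\phi(k)]\le2D^2/M$. By (7), $\kappa(\mathcal D_{\boldsymbol\sigma})\le1+(1+2D^2)^2$.

If $\boldsymbol\sigma$ is uniform, a single instance from $\mathcal D_{\boldsymbol\sigma}$ has independent uniform roles. It can therefore be generated without knowing $\boldsymbol y^*$.

An algorithm as in the theorem has expected loss at most $\epsilon_0H$ on this instance. By Markov's inequality and properties 3 and 4, with probability at least $1/2-o(1)$ it yields a cut of $\Gamma$ within $\epsilon_1M/2$ of the maximum. Restricting the cut to one copy solves the problem of fact C.1 for $\Gamma_0$. Repeating and keeping the best cut gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

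### C.3 Proof of Theorem 3.5

Draw tables $T_1,\dots,T_n:[v]\to[M]$ with independent uniform entries. They define a distribution $\mathcal D_T$ as follows. Choose features $a_1,\dots,a_n\in[v]$ independently and uniformly, and use the role map $\phi(j)=T_j(a_j)$.

Let $\mathcal F_j$ be the class of all Boolean functions of $a_j$, which has VC-dimension $v$. The oracle $f_j=y^*_{T_j(a_j)}$ is always optimal, so $\mathcal D_T$ is realizable. Sampling from $\mathcal D_T$ does not require $\boldsymbol y^*$.

We bound the overlap. For $j\ne k$, let $Z_{jk}$ count the pairs $(a,a')$ with $T_j(a)\sim T_k(a')$. By (7),

$$\mathbb E_\pi G_{jk}\le\frac{1+MZ_{jk}/v^2}{n^2}.$$

Put $\theta=D^2/M$. A given pair is counted with probability at most $\theta$. Two distinct pairs are both counted with probability at most $\theta^2$, because the second involves a table entry that the first does not. Hence $\mathbb E_TZ_{jk}^2\le v^2\theta+v^4\theta^2$, and

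$$\mathbb E_T\,\kappa(\mathcal D_T)\le3+2D^4+2D^2M/v^2 .$$

So there is a constant $\kappa_1\ge1$ such that $\kappa(\mathcal D_T)\le\kappa_1(1+M/v^2)$ with probability at least $0.99$. Take $\kappa_0=2\kappa_1$.

Given $\Gamma$ with $M$ large, choose the least $n$ with $\mu(n)\ge2\kappa_1M$. Then $M\le n/\Delta$ and $\kappa_1(1+M/v^2)\le\kappa$. The growth conditions on $\mu$ give $\mu(n)\le4\kappa_1M$ and $n=2^{o(M)}$.

Draw $T$, train the solver on $\mathcal D_T$, and run it on a fresh instance. Averaged over $T$, this instance has independent uniform roles. By Markov's inequality and properties 3 and 4, we obtain a cut within $\epsilon_1M$ of the maximum with probability at least $0.99\cdot\frac23\cdot\frac12-o(1)$.

A constant number of repetitions takes time $2^{4c\kappa_1M+o(M)}$. This contradicts fact C.1 when $c<\delta_1/(4\kappa_1)$. □

### C.4 Proof of Theorem 3.6

Index the variables by $\mathbb F_2^a$. For $\sigma\in\mathbb F_2^a$, draw an instance of $\mathcal D_\sigma$ by choosing a uniform $b$-dimensional subspace $U$. Its objective counts the satisfied constraints

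$$x_z\oplus x_{z'}=\langle\sigma,z+z'\rangle,\qquad z+z'\in U\setminus\{0\},$$

over unordered pairs. Condition (1) holds with $\beta=2$ and $H=3n(2^b-1)$. There are $H/6$ constraints, and the constant oracle $x_z=\langle\sigma,z\rangle$ satisfies all of them.

For $z\ne z'$,

$$G_{zz'}\le\frac1{n^2}+\frac{4n\,2^b}{H^2}\,\mathbb 1[z+z'\in U].$$

The event in the indicator has probability $(2^b-1)/(n-1)$. Hence $\mathbb EG_{zz'}=O(n^{-2})$, and the overlap is $O(1)$.

Choose $\sigma$ uniformly. Each instance reveals only the restriction of $\langle\sigma,\cdot\rangle$ to its subspace. After at most $a/(2b)$ instances, $\sigma$ is therefore still uniform on an affine space of size at least $\sqrt n$.

Let $\boldsymbol x$ be the learner's output, and put $\chi(z)=(-1)^{x_z}$. A random constraint of a fresh instance involves a uniform pair of distinct variables. The expected fraction of constraints that $\boldsymbol x$ satisfies is thus

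$$\frac12+\frac12\cdot\frac{n\hat\chi(\sigma)^2-1}{n-1}\le\frac12+\frac12\hat\chi(\sigma)^2,$$

where $\hat\chi$ is the normalized Fourier transform.

By Parseval's identity, the conditional mean of $\hat\chi(\sigma)^2$ is at most $n^{-1/2}$. So the fraction exceeds $3/4$ with probability at most $2/\sqrt n\le1/4$. For some $\sigma$, the learner therefore loses at least $H/24$ with probability at least $3/4$. □
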